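# A Randomized Proximal Linear Method for ReLU Networks: Critical Points in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the training objective of a deep network with ReLU units, max-pooling and the hinge loss. We seek a point, essentially no worse than the initial one, at which no direction descends faster than $\varepsilon$. In the worst case it is NP-hard even to get close to such a point. We show that a small random perturbation changes this. Suppose that each of the $N$ maxima in the objective carries an independent Gaussian offset of standard deviation $\sigma$, drawn once and then fixed. Then a randomized proximal linear method locates such a point in $\sigma^{-1}(N/\varepsilon)^{O(\log N)}$ iterations, for fixed Lipschitz constants, initial value and failure probability. For one hidden layer and a smooth loss it suffices to perturb the inputs, and the complexity is polynomial.

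2020 Mathematics Subject Classification: Primary 90C26; Secondary 49J52, 68Q25, 68T07, 90C33.

Keywords: Non-convex non-smooth minimization, proximal linear method, ReLU networks, smoothed analysis.

## 1 Introduction

Hazan, Sabach and Voldman [13] sought a stochastic proximal linear method that reaches critical points of a deep learning objective at a provable rate. Their model allows one maximum per training example, placed in the loss. They therefore replaced ReLU by softplus and max-pooling by averaging. The maxima inside a network are harder to treat, because they are nested and are multiplied by weights of both signs. The objective is then not weakly convex, and the subdifferential sum rule fails.

In this work we keep the inner maxima and the strong meaning of criticality, and we study the problem by smoothed analysis [21]. There are two main results.

* For an arbitrary architecture with randomly perturbed pre-activations, an $\varepsilon$-critical point can be approximated to any precision in quasi-polynomial time (Theorem 3.1). The number of iterations has no explicit dependence on the number of weights.
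* For one hidden layer, a smooth loss and randomly perturbed inputs, an $\varepsilon$-critical point is obtained from polynomially many convex quadratic programs (Theorem 4.1).

In both results the perturbation is part of the input, and the algorithm may not change it. Without a perturbation the first problem is NP-hard (Proposition 2.1). We know of no earlier sub-exponential bound for this notion of criticality that covers general ReLU networks.

### 1.1 Related work

For a maximum of smooth functions, convergence of the proximal linear method is proved in [4]. Under weak convexity the rates are $O(\varepsilon^{-2})$ in the deterministic case [10] and $O(\varepsilon^{-4})$ in the stochastic case [8]. We take our question from [13], but we do not use its analysis. Indeed, [13, Proposition 3.2] cannot hold as stated: for the summands $\max\{0,1-w\}$ and $\max\{0,1+w\}$ and a fixed proximal parameter $\beta$, one of the two possible steps always has length at least $\min\{1,1/\beta\}$.

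For ReLU networks, bounded stochastic subgradient sequences accumulate at Clarke critical points [9]. Such a point may admit a direction of linear descent. Recent works [16, 17] study when the iterates are attracted to these points and when they avoid them. Directional stationarity is obtained asymptotically in [6]. Polynomial rates are known for Goldstein stationarity [25, 7, 14], which only asks that some average of nearby gradients be small. Getting near a point that has a small subgradient requires exponentially many black-box queries [15], and testing stationarity of explicit piecewise affine functions is hard [22, 23].

Testing becomes tractable when the active kinks are linearly independent [12, 24], and this condition is generic [20]. Genericity alone gives no useful complexity bound. There are exponentially many activation patterns, some of them may be extremely close to degenerate, and a descent method may be drawn to exactly those. Our main step is to show that a fresh perturbation halves the degeneracy throughout a small ball, and to arrange the algorithm so that this can be used at logarithmically many scales.

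Several tools are borrowed. Treating activations as penalized variables goes back to [5], and our inner loop is the non-convex projected gradient method, see [1]. We use barycentric spanners [2] in Proposition 3.1 and the DC algorithm [18] in Lemma 4.1. In discrete optimization, noise turns approximate global optimization into exact optimization [3] and gives a quasi-polynomial bound for local Max-Cut [11]. These results are similar in spirit to ours, but their proofs are different.

### 1.2 Setting and optimization model

Write $t_+=\max\{0,t\}$. We minimize over $w\in\mathbb R^p$ a function computed by $N\ge1$ *gates*:

$$
z_j=c_j(w,y_1,\dots,y_{j-1})+b_j,\qquad y_j=(z_j)_+\quad(j=1,\dots,N),\qquad g(w;b)=c_0(w,y). \tag{1.1}
$$

The functions $c_0,\dots,c_N$ are smooth and may be non-convex. An adversary chooses them, together with a starting point $w^0$ and a vector $\bar b\in\mathbb R^N$. The *offset* $b$ is then drawn from the Gaussian law with mean $\bar b$ and covariance $\sigma^2I$, where $0<\sigma\le1$. The algorithm receives $b$ and must find an approximate critical point of $g(\cdot\,;b)$. We work in exact real arithmetic. Unmarked norms are Euclidean norms or the associated operator norms.

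## 2 Background

Since $\max\{a,a'\}=a+(a'-a)_+$, the model (1.1) contains ReLU units, max-pooling and the multi-class hinge loss, with arbitrary weight sharing. For a finite sum over $m$ examples, $N$ is $m$ times the number of gates in one forward pass. The offset then perturbs each pre-activation of each example independently.

**Definition 2.1 (Critical points).** The *slope* of a locally Lipschitz function $g$ at $w$ is

$$
|\nabla g|(w)=\limsup_{w'\to w}\frac{(g(w)-g(w'))_+}{\|w'-w\|}.
$$

The point $w$ is *$\varepsilon$-critical* if $|\nabla g|(w)\le\varepsilon$.

The slope vanishes exactly when $0$ is a Fréchet subgradient. An $\varepsilon$-critical point $w$ locally minimizes $g+\varepsilon'\|\cdot-w\|$ for every $\varepsilon'>\varepsilon$. Fermat's rule and the inclusion $\partial(g+h)\subset\partial g+\partial h$ for locally Lipschitz functions [19, Chapter 10] therefore give $\operatorname{dist}(0,\partial g(w))\le\varepsilon$. Here $\partial$ is the limiting subdifferential, the one used in [13]. The same bound follows for the Clarke subdifferential.

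We will use a lifted form of (1.1). For $u=(w,y,y')\in\mathbb R^{p+2N}$ and $c=(c_1,\dots,c_N)$, put

$$
f(u)=c_0(w,y),\qquad E(u)=c(w,y)-y+y',\qquad C=\{u:\ y,y'\ge0,\ y_jy_j'=0\text{ for all }j\}.
$$

By induction on $j$, there is exactly one $u\in C$ with first block $w$ and $E(u)+b=0$, namely $y=z_+$ and $y'=(-z)_+$. We denote it by $u(w,b)$. Thus $g(w;b)=f(u(w,b))$.

For $u\in C$, let $\mathcal N(u)$ be the cone of vectors $\nu$ such that

* $\nu_i=0$ if $i\le p$ or $u_i>0$;
* $\nu_i\le0$ on both coordinates of every gate with $y_j=y'_j=0$.

This cone depends only on which gate coordinates of $u$ are positive, and

$$
\langle\nu,u'-u\rangle\le0\quad\text{for all }\nu\in\mathcal N(u)\text{ and all }u'\in C\text{ near }u. \tag{2.1}
$$

To project a vector $q$ onto $C$, one keeps in each gate the positive part of the larger coordinate and sets the other to zero. Ties are broken by a fixed rule. The projection $u$ satisfies $q-u\in\mathcal N(u)$.

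**Assumption A.** We have $g\ge0$, and there is a known $H\ge1$ such that $f,E,\nabla f$ and $DE$ are $H$-Lipschitz, while $u(w,b)$ and $g(w;b)$ are $H$-Lipschitz in each of $w$ and $b$.

For a network these bounds hold on bounded sets. With weight decay this is enough, because our guarantee places the solution in a bounded level set. Outside a large box one can saturate the network's variables smoothly and continue the weight decay linearly. For a fixed number of layers, $H$ is then polynomial in the sizes of the network, the data and the box. In general $H$ grows with the product of the layer norms, as does the usual Lipschitz bound for $g$.

We first record that some perturbation is needed. Related reductions for testing stationarity appear in [22].

**Proposition 2.1.** *For $b=0$, it is NP-hard to find a point within distance $1/3$ of a $1/(2\sqrt p)$-critical point of (1.1). This holds even if all $c_j$ are affine and $H$ is polynomially bounded.*

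*Proof.* Take a 3-CNF formula in $p$ variables and read its literals as $\pm w_i$. Let $\chi(w)$ be the minimum over clauses of the largest literal in the clause. Put

$$
q(w)=\|w\|_\infty-2\chi(w),\qquad g=(1+q)_+.
$$

This has the form (1.1). Maxima and minima are non-expansive in the sup norm, so $H$ is polynomially bounded.

If $w\ne0$ and $\chi(w)\le0$, moving towards the origin shows that the slope is at least $p^{-1/2}$. For an unsatisfiable formula $\chi\le0$ everywhere, so the origin is the only $1/(2\sqrt p)$-critical point.

Suppose the formula is satisfiable. At the origin, $q$ decreases at unit rate along a satisfying assignment in $\{\pm1\}^p$. If $\chi(w)>0$, it decreases at unit rate along $\operatorname{sign}(w)$. Hence every $1/(2\sqrt p)$-critical point has $q(w)\le-1$, and so $\|w\|_\infty\ge1$. A point within distance $1/3$ distinguishes the two cases. ∎

## 3 Algorithm and Convergence Analysis

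Fix an accuracy $\varepsilon$, a failure probability $\gamma$ and a distance $\delta$, all in $(0,1]$. Set

$$
Q=\left\lceil\frac{100NH}{\varepsilon\gamma}\right\rceil,\qquad L=\lfloor\log_2N\rfloor+1,\qquad \theta=Q^{-12}.
$$

For $\ell=1,\dots,L+1$ define the scales

$$
\rho_\ell=\sigma Q^{-6}\theta^\ell,\qquad r_\ell=Q^2\rho_\ell,\qquad \tau_\ell=Q^5\rho_\ell,\qquad \eta_\ell=\theta^{\ell-1}.
$$

We will often use

$$
NH\le Q/100,\qquad L\le N,\qquad \tau_\ell\le\theta\eta_\ell/Q. \tag{3.1}
$$

The inner method has parameters

$$
\kappa=\frac{4(L+1)}{Qr_L},\qquad \mu=\frac{\theta^{2L+2}}{\kappa},\qquad \beta=\frac{4H^2}{\mu}.
$$

It linearizes the smooth part of a penalized lifted problem and keeps every kink exactly.

> **Proximal Linear Method, $\mathrm{PL}(x,b)$**
>
> 1. Put $u^0=u(x,b)$ and $\Psi(u)=f(u)+\frac\kappa2\|w-x\|^2+\frac1{2\mu}\|E(u)+b\|^2$.
> 2. For $t=0,1,\dots$ compute
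> $$u^{t+1}\in\operatorname{argmin}_{u\in C}\left\{\langle\nabla\Psi(u^t),u-u^t\rangle+\beta\|u-u^t\|^2\right\}.$$
> 3. Stop when $\|u^{t+1}-u^t\|\le1/(3\beta Q)$, and return the first block of $u^{t+1}$.

An iteration needs one gradient of $\Psi$ and one projection onto $C$. Since a small residual $E(u)+b$ remains, PL only certifies criticality for a slightly wrong offset. Removing the residual without changing the active kinks requires non-degeneracy, which we measure as follows. We write $A_F$ for the submatrix of $A$ with columns in $F$.

**Definition 3.1 (Degeneracy).** For $u\in C$, let

$$
F_\ell(u)=\{1,\dots,p\}\cup\{i>p:\ u_i>\tau_\ell\}.
$$

With $A=DE(u)$ and $F=F_\ell(u)$, let $d_\ell(u)$ be the number of eigenvalues of the $N\times N$ matrix $A_FA_F^T$ that are smaller than $\eta_\ell^2$, counted with multiplicity.

The outer procedure tries many nearby offsets and accepts only long moves. The numbers $T_\ell$ are specified below.

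> **$\mathrm{Descend}(\ell,x,b)$**
>
> 1. If $\ell=L$, return $\mathrm{PL}(x,b)$.
> 2. Repeat $T_\ell$ times: draw $\xi$ uniformly from the unit ball of $\mathbb R^N$, compute $x'=\mathrm{Descend}(\ell+1,x,b+\rho_{\ell+1}\xi)$, and replace $x$ by $x'$ if $\|x'-x\|\ge r_{\ell+1}$.
> 3. Return $x$.

The calls form a tree. We place the given offset at a random leaf of this tree.

> **Randomized Proximal Linear Method (RPLM)**
>
> 1. Draw $\xi^1,\dots,\xi^L$ independently and uniformly from the unit ball. Put $b^0=b-\sum_{\ell=1}^L\rho_\ell\xi^\ell$.
> 2. Put $T_0=\lceil(1+g(w^0;b^0))/\rho_1\rceil$ and $T_\ell=Q^{15}$ for $1\le\ell<L$. For $\ell=1,\dots,L$, draw $t_\ell$ uniformly from $\{1,\dots,T_{\ell-1}\}$.
> 3. Run $\mathrm{Descend}(0,w^0,b^0)$ and *mark* this call. The $t_\ell$-th child of the marked call of level $\ell-1$ is also marked, and it uses $\xi^\ell$ in place of a fresh draw. The marked leaf thus receives exactly $b$. Let $u$ be its last PL iterate, with first block $w$.
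> 4. Put $\bar u=u(w,b)$ and $F=F_{L+1}(\bar u)$. Let $B$ be the pseudo-inverse of $DE(\bar u)_F$, padded with zero rows outside $F$. Starting from $q=0$, perform $\lceil\log_2(1/\delta)\rceil$ correction steps
> $$q\leftarrow q-E(u+Bq)-b. \tag{3.2}$$
> Output the first block of $u+Bq$.

### 3.1 Mathematical Toolbox

Assumption A is in force throughout this section. We begin with the inner method.

**Lemma 3.1.** *$\mathrm{PL}(x,b)$ stops after at most $Q^{24L+30}$ iterations. Its last iterate $u$, with first block $w$, satisfies:*

*(i) $g(w;b)+\frac\kappa2\|w-x\|^2\le g(x;b)+r_L/Q$;*

*(ii) $\|E(u)+b\|\le\eta_{L+1}\tau_{L+1}/Q$;*

*(iii) $\|\nabla f(u)+DE(u)^T\lambda+\nu\|\le1/Q+\kappa\|w-x\|$ for some $\lambda\in\mathbb R^N$ and $\nu\in\mathcal N(u)$.*

*Proof.* The parameters satisfy $H\le\kappa\le1/\mu$ and $H^2\mu/2\le r_L/Q$. For $u\in C$, write $e=E(u)+b$. Then $u=u(w,b-e)$, so

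$$
f(u)\ge g(w;b)-H\|e\|\ge g(x;b)-H\|w-x\|-H\|e\|. \tag{3.3}
$$

It follows that $\Psi\ge g(x;b)-H^2/\kappa$ on $C$.

Suppose that $u\in C$ and $\Psi(u)\le\Psi(u^0)=g(x;b)$. The first inequality in (3.3) gives (i), because $H\|e\|-\|e\|^2/(2\mu)\le H^2\mu/2$. The second gives $\|e\|^2/(2\mu)-H\|e\|\le H^2/(2\kappa)$. Therefore

$$
\|e\|\le2H\mu+H\sqrt{\mu/\kappa}\le\frac{3H\theta^{L+1}}\kappa\le\theta^{L+1}Q^2r_L=\frac{\eta_{L+1}\tau_{L+1}}Q\le1,
$$

which is (ii).

For such a point $u$ and any $h$, put $e'=E(u+h)+b$. Expanding $\|e+(e'-e)\|^2$ gives

$$
\|e'\|^2\le\|e\|^2+2\langle e,DE(u)h\rangle+2H^2\|h\|^2.
$$

Also $\|DE(u+h)^Te'-DE(u)^Te\|\le2H^2\|h\|$. Since $H+\kappa+2H^2/\mu\le\beta$, we obtain

$$
\Psi(u+h)\le\Psi(u)+\langle\nabla\Psi(u),h\rangle+\tfrac\beta2\|h\|^2,\qquad \|\nabla\Psi(u+h)-\nabla\Psi(u)\|\le\beta\|h\|.
$$

By induction, each step $h=u^{t+1}-u^t$ lowers $\Psi$ by at least $\beta\|h\|^2/2$, and (i) and (ii) hold at every iterate. Every step except the last lowers $\Psi$ by at least $1/(18\beta Q^2)$. The number of steps is thus at most

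$$
1+18\beta Q^2H^2/\kappa=1+72H^4Q^2\theta^{-2L-2}\le Q^{24L+30}.
$$

At the last step, $\nu=-\nabla\Psi(u^t)-2\beta h$ belongs to $\mathcal N(u^{t+1})$, and $\|\nabla\Psi(u^{t+1})+\nu\|\le3\beta\|h\|\le1/Q$. This gives (iii) with $\lambda=e/\mu$. ∎

Next we show that the residual can be removed at a non-degenerate point.

**Lemma 3.2.** *Let $u$ and $w$ be as in Lemma 3.1. Suppose that $\|w-x\|<r_L$ and $d_{L+1}(u(w,b))=0$. Then $g(\cdot\,;b)$ has an $\varepsilon$-critical point $\hat w$ with $\|\hat w-w\|\le2\tau_{L+1}/Q$. After $k$ steps of (3.2), the first block of $u+Bq$ is within $2^{-k}$ of $\hat w$.*

*Proof.* Write $\tau=\tau_{L+1}$, $\eta=\eta_{L+1}$, $\bar u=u(w,b)$, $A=DE(\bar u)$, $F=F_{L+1}(\bar u)$ and $e=E(u)+b$. By hypothesis, $AB=I$ and $\|B\|\le1/\eta$. Lemma 3.1(ii) gives

$$
\|u-\bar u\|\le H\|e\|\le\tau/100,\qquad \|Bq\|\le2\tau/Q\quad\text{whenever }\|q\|\le2\|e\|.
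$$

The map in (3.2) sends $0$ to $-e$. On the ball $\|q\|\le2\|e\|$, its derivative $(A-DE(u+Bq))B$ has norm at most $H\tau/\eta\le1/2$. It is therefore a contraction of this ball into itself. Let $\hat q$ be its fixed point, put $\hat u=u+B\hat q$, and let $\hat w$ be the first block of $\hat u$. Both distance estimates follow, and $E(\hat u)+b=0$.

The points $u$ and $\hat u$ agree outside $F$. Their gate coordinates in $F$ are positive, because those of $\bar u$ exceed $\tau$. Hence $\hat u\in C$, $\hat u=u(\hat w,b)$ and $\mathcal N(\hat u)=\mathcal N(u)$.

The bound in Lemma 3.1(iii) is at most $1/Q+\kappa r_L\le9N/Q$. Since $\nu$ vanishes on $F$,

$$
\tfrac\eta2\|\lambda\|\le\|DE(u)_F^T\lambda\|\le H+9N/Q\le2H.
$$

Consequently $\zeta=\nabla f(\hat u)+DE(\hat u)^T\lambda+\nu$ satisfies

$$
\|\zeta\|\le\frac{9N}Q+H\left(1+\frac{4H}\eta\right)\frac{2\tau}Q\le\frac{10N}Q,
$$

where we used (3.1). Let $w'\to\hat w$ and $u'=u(w',b)$. Using $E(u')=E(\hat u)$ and (2.1),

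$$
g(w';b)-g(\hat w;b)=\langle\zeta-\nu,u'-\hat u\rangle+o(\|u'-\hat u\|)\ge-\left(H\|\zeta\|+o(1)\right)\|w'-\hat w\|.
$$

The slope at $\hat w$ is thus at most $10NH/Q\le\varepsilon$. ∎

The following proposition is the central estimate. It holds simultaneously for all points of a ball, so it applies to a point chosen after the perturbation is seen. The idea is that near a point of degeneracy $k$, only $(2N+1)^k$ events are needed to account for all activation patterns.

**Proposition 3.1 (Halving the degeneracy).** *Fix $1\le\ell\le L$ and $\bar u=u(x,b')$. Let $\xi$ be uniform in the unit ball. With probability at least $1-1/Q$, every $u\in C$ with*

$$
E(u)+b'+\rho_\ell\xi=0\qquad\text{and}\qquad\|u-\bar u\|\le\tau_\ell/2
$$

*satisfies $d_{\ell+1}(u)\le d_\ell(\bar u)/2$.*

*Proof.* Drop the index $\ell$ from $\rho,\tau,\eta$. Let $A=DE(\bar u)$, with columns $a_i$, and put

$$
F=F_\ell(\bar u),\qquad k=d_\ell(\bar u),\qquad k'=\lfloor k/2\rfloor+1.
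$$

Call a set $I$ of indices outside $F$ *admissible* if $|I|\le k$ and some orthogonal projector $P_I$ of rank $k'$ satisfies

$$
\|P_IA_{F\cup I}\|\le2\theta\eta. \tag{3.4}
$$

Fix one such projector for each admissible $I$. Let $\tilde u$ be $\bar u$ with its coordinates in $F$ set to zero, so that $\|\tilde u\|\le\sqrt N\tau$. None of these objects depends on $\xi$.

We claim that if some $u$ violates the conclusion, then

$$
\|P_I(\rho\xi-A\tilde u)\|\le18N^3H\theta\tau\quad\text{for some admissible }I. \tag{3.5}
$$

Take such a $u$ and let $F'=F_{\ell+1}(u)$. Then $F\subset F'$, since $\tau/2\ge\theta\tau$, and $|F'\setminus F|\le N$, since $u\in C$. As $d_{\ell+1}(u)\ge k'$, some orthogonal projector $P$ of rank $k'$ has $\|P\,DE(u)_{F'}\|\le\theta\eta$. By (3.1),

$$
\|PA_{F'}\|\le\theta\eta+H\tau/2\le2\theta\eta.
$$

Every subset of $F'\setminus F$ with at most $k$ elements is therefore admissible.

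We now choose the subset. Let $U$ be the span of the eigenvectors of $A_FA_F^T$ with eigenvalues below $\eta^2$. It has dimension $k$. Let $\Pi$ be the orthogonal projector onto $U$. From the vectors $\Pi a_i$, $i\in F'\setminus F$, choose a basis of their span of maximal volume, and let $I$ be its index set. Take $I=\emptyset$ if the span is trivial. By Cramer's rule,

$$
\Pi a_i=\sum_{j\in I}s_{ij}\Pi a_j\quad\text{with }|s_{ij}|\le1,\qquad i\in F'\setminus F.
$$

The vector $a_i-\sum_{j\in I}s_{ij}a_j$ lies in $U^\perp$ and has norm at most $2NH$. It thus equals $A_Fh_i$ for some $h_i$ with $\|h_i\|\le2NH/\eta$. Hence $a_i$ is the image under $A_{F\cup I}$ of a vector of norm at most $3NH/\eta$. By (3.4), $\|P_Ia_i\|\le6NH\theta$, and so

$$
\|P_IA_{F'}\|\le2\theta\eta+6N^{3/2}H\theta\le8N^2H\theta. \tag{3.6}
$$

Put $v=\bar u-u-\tilde u$. Then $\|v\|\le2N\tau$. Outside $F'$ we have $v_i=-u_i$, so that part of $v$ has norm at most $\sqrt N\theta\tau$. Since $\rho\xi=E(\bar u)-E(u)$, Taylor's formula gives

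$$
\|\rho\xi-A\tilde u-Av\|\le H\tau^2/8.
$$

Together with (3.6) and $\tau\le\theta$, this yields

$$
\|P_I(\rho\xi-A\tilde u)\|\le16N^3H\theta\tau+H\sqrt N\theta\tau+H\tau^2/8\le18N^3H\theta\tau.
$$

This proves the claim.

It remains to bound the probability of (3.5). Let $V_j$ be the volume of the unit ball of $\mathbb R^j$. An inscribed double cone shows that $V_j\ge2V_{j-1}/j$. For a fixed orthogonal projector $P$ of rank $k'$ and a fixed vector $a$, we therefore have

$$
\mathbb P\left(\|P(\xi-a)\|\le t\right)\le(2t)^{k'}V_{N-k'}/V_N\le(Nt)^{k'}.
$$

There are at most $(2N+1)^k\le(9N^2)^{k'}$ admissible sets, and $\theta\tau/\rho=Q^{-7}$. The probability of (3.5) is thus at most $(162N^6HQ^{-7})^{k'}\le1/Q$. ∎

### 3.2 Convergence Analysis of RPLM

A call of level $\ell\ge1$ is *long* if its output is at distance at least $r_\ell$ from its input point, and *short* otherwise. We first show that long calls are rare below short ones.

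**Proposition 3.2.** *For every outcome of the random draws, the following hold.*

*(i) In a call of level $\ell<L$ with offset $b'$, each accepted move from $x$ to $x'$ satisfies*

$$
g(x';b')\le g(x;b')-\frac{\ell+1}Q\|x'-x\|.
$$

*(ii) In a short call of level $1\le\ell<L$, the accepted moves have total length at most $QHr_\ell$.*

*(iii) At most a fraction $1/Q$ of the children of the root are long. The same is true of the children of any short call of level less than $L$.*

*Proof.* We show by downward induction that a long call of level $\ell$, with input $(x,b'')$ and output $x'$, satisfies

$$
g(x';b'')\le g(x;b'')-\frac{\ell+1}Q\|x'-x\|. \tag{3.7}
$$

For $\ell=L$ this follows from Lemma 3.1(i), since $\frac\kappa2\|x'-x\|\ge2(L+1)/Q$ and $r_L\le\|x'-x\|$.

Suppose that (3.7) holds at level $\ell+1$. Replacing a child's offset by its parent's changes the difference of the two values by at most $2H\rho_{\ell+1}\le r_{\ell+1}/Q$. For a long child this is at most $\|x'-x\|/Q$, which proves (i) at level $\ell$. Summing over the accepted moves and using the triangle inequality gives (3.7) at level $\ell$.

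A short call of level $\ell$ lowers $g$ by at most $Hr_\ell$, so (i) implies (ii). It therefore has at most $QHr_\ell/r_{\ell+1}\le Q^{14}=T_\ell/Q$ long children. Since $g\ge0$, the root has at most $Qg(w^0;b^0)/r_1\le T_0/Q$ long children. ∎

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumption A holds and that $b$ is drawn as in Section 1.2. RPLM performs at most*

$$
\frac{g(w^0;b)+3}{\sigma}\,Q^{39L+33}=\frac{g(w^0;b)+3}{\sigma}\left(\frac{2NH}{\varepsilon\gamma}\right)^{O(\log 2N)}
$$

*proximal linear iterations and $\lceil\log_2(1/\delta)\rceil$ correction steps. With probability at least $1-\gamma$, over $b$ and the draws of the method, its output is within distance $\delta$ of a point $\hat w$ such that*

$$
|\nabla g(\cdot\,;b)|(\hat w)\le\varepsilon\qquad\text{and}\qquad g(\hat w;b)\le g(w^0;b)+\varepsilon.
$$

*Proof.* The tree has $T_0Q^{15(L-1)}$ leaves, and $T_0\le(g(w^0;b)+3)Q^{18}/\sigma$. Lemma 3.1 gives the iteration count.

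*An ideal experiment.* Suppose instead that $b^0$ is drawn from the Gaussian law of Section 1.2, independently of $\xi^1,\dots,\xi^L$, and that $b$ is defined as $b^0+\sum_\ell\rho_\ell\xi^\ell$. Shifting this Gaussian law by a vector $s$ changes it by at most $\|s\|/\sigma$ in total variation. Conditioning on the $\xi^\ell$, we see that the laws of $(b^0,\xi^1,\dots,\xi^L)$ in the two experiments differ by at most $2\rho_1/\sigma\le1/Q$. Everything else, including $b$, is generated from these variables in the same way. We may therefore work in the ideal experiment, at a cost of $1/Q$ in probability.

Condition on $b^0$. All vectors $\xi$ in the tree are now independent and uniform, and they are independent of the indices $t_1,\dots,t_L$.

*The marked calls are short.* Condition on all vectors in the tree. The marked branch is then a uniformly random branch of a fixed tree. By Proposition 3.2(iii), its first long call occurs at any given level with probability at most $1/Q$. Hence all marked calls of levels $1,\dots,L$ are short, except with probability $L/Q$.

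*The degeneracy vanishes.* Let $(x^\ell,b^\ell)$ be the input of the marked call of level $\ell$, and let $x^{L+1}$ be the output of the marked leaf. Put

$$
\bar u^\ell=u(x^\ell,b^{\ell-1}),\qquad \ell=1,\dots,L+1.
$$

Now condition on $t_1,\dots,t_L$ instead. For $\ell\le L$, the point $\bar u^\ell$ is determined by the vectors used before $\xi^\ell$, so it is independent of $\xi^\ell$. Except with probability $L/Q$, the conclusion of Proposition 3.1 therefore holds for all the pairs $(\bar u^\ell,\xi^\ell)$.

Suppose that both good events occur. The point $\bar u^{\ell+1}$ lies in $C$ and solves $E(u)+b^{\ell-1}+\rho_\ell\xi^\ell=0$. We have $\|x^{\ell+1}-x^\ell\|\le QHr_\ell$, by Proposition 3.2(ii) when $\ell<L$ and by shortness when $\ell=L$. Thus

$$
\|\bar u^{\ell+1}-\bar u^\ell\|\le H(QHr_\ell+\rho_\ell)\le\tau_\ell/2.
$$

Consequently $d_{\ell+1}(\bar u^{\ell+1})\le d_\ell(\bar u^\ell)/2$ at every level, and

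$$
d_{L+1}(\bar u^{L+1})\le N2^{-L}<1.
$$

Since $b^L=b$ and the marked leaf is short, Lemma 3.2 provides the $\varepsilon$-critical point $\hat w$ and the distance bound. The total failure probability is at most $(2L+1)/Q\le\gamma$.

*The value.* Proposition 3.2(i) gives $g(x^{\ell+1};b^\ell)\le g(x^\ell;b^\ell)$ for $\ell<L$. The leaf adds at most $r_L/Q$, and the correction adds at most $2H\tau_{L+1}/Q$. Passing from $b$ to $b^0$ and back along the branch adds at most $4H\rho_1$. The sum of these errors is at most $1/Q\le\varepsilon$. ∎

The proof uses the Gaussian law only through its stability under shifts, so it applies to any law with the same total variation bound. The cost is linear in $1/\sigma$. The bound therefore remains quasi-polynomial when the noise is quasi-polynomially small.

## 4 One Hidden Layer with Perturbed Inputs

When the maxima are not nested, a different inner method gives a polynomial bound, and no offsets are needed. Let

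$$
g(w;X)=\frac1m\sum_{i=1}^m\psi_i\Big(\sum_{j=1}^nv_j\langle a_j,x_i\rangle_+\Big)+\frac\alpha2\|w\|^2. \tag{4.1}
$$

Here $w=(a_1,\dots,a_n,v_1,\dots,v_n)$, $X=(x_1,\dots,x_m)\in\mathbb R^{md}$ and $\alpha>0$. The output weights $v_j$ may be vectors. The losses $\psi_i$ are non-negative, and a constant $G$ bounds $\psi_i(0)$, $\|\nabla\psi_i\|$ and the Lipschitz constant of $\nabla\psi_i$. The log-loss is an example. The inputs $x_i$ are independent Gaussian vectors with covariance $\sigma^2I$ and arbitrary means of norm at most one.

### 4.1 Solving the Inner Optimization Problem

A proximal linear step for (4.1) splits into one problem per neuron, of the form

$$
\varphi(a)=h(a)-\sum_{i=1}^mc_i\langle a,x_i\rangle_+,\qquad h(a)=h_0(a)+\frac\kappa2\|a-\bar a\|^2. \tag{4.2}
$$

We run the DC algorithm while the $x_i$ perform a random walk that ends at the given data. Every wrong guess of an activation pattern produces an expected decrease of the order of one step of the walk.

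**Lemma 4.1.** *In (4.2), let $h_0$ be convex and $\Lambda$-Lipschitz, where $\Lambda\ge1$. Let $\kappa\ge1$, $0<c\le c_i\le\Lambda$ and $\|\bar a\|\le\Lambda$. Suppose that the $x_i$ are independent and uniform on axis-parallel cubes of half-side $\rho\le1$ whose centers have norm at most $\Lambda$. Let $\zeta\in(0,1)$.*

*There is a randomized method that minimizes $h$ plus a linear function $\operatorname{poly}(m,d,\Lambda,1/c,1/\rho,1/\zeta)$ times and returns a point $a$. With probability at least $1-\zeta$, we have $\varphi(a)\le\varphi(\bar a)+\zeta$, and either $\|a\|<\zeta$ or $a$ is a local minimizer of $\varphi$.*

*Proof.* Let $\vartheta\in(0,1]$ and $T\in\mathbb N$ be chosen below, and put $\varsigma=\vartheta/\sqrt T$. Draw $t^*$ uniformly from $\{1,\dots,T\}$, and draw independent standard Gaussian vectors $\xi_i^t$. Define

$$
x_i^0=x_i-\varsigma\sum_{t=1}^{t^*}\xi_i^t,\qquad x_i^t=x_i^{t-1}+\varsigma\xi_i^t\quad(1\le t\le T+1).
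$$

Let $\varphi_t$ be (4.2) with data $x_i^t$, so that $\varphi_{t^*}=\varphi$. Put $a^0=\bar a$. For $t\ge1$, let $s_i^t=1$ if $\langle a^{t-1},x_i^t\rangle>0$, and $s_i^t=0$ otherwise. Let $a^t$ minimize the convex function

$$
M_t(a)=h(a)-\sum_ic_is_i^t\langle a,x_i^t\rangle,
$$

and put $W_t=M_t(a^t)$. The method returns $a^{t^*}$. Note that $M_t\ge\varphi_t$, with equality at $a^{t-1}$.

As in Theorem 3.1, we pass to an ideal experiment, in which $(x_i^0)$ has the law of the data and is independent of $t^*$ and the increments. A shift $s$ changes that law by at most $\|s\|_1/(2\rho)$ in total variation, so this costs at most $md\vartheta/\rho$.

The function $M_t-\frac\kappa2\|\cdot-\bar a\|^2$ is Lipschitz with constant $\Lambda_t=\Lambda(1+\sum_i\|x_i^t\|)$. Hence

$$
\|a^t-\bar a\|\le\Lambda_t,\qquad |W_t-h(\bar a)|\le\Lambda\Lambda_t+\Lambda_t^2/2.
$$

There is thus $K=\operatorname{poly}(m,d,\Lambda)$ that bounds $\mathbb E\|a^t\|^2$ and $\mathbb E|W_t-h(\bar a)|$ for all $t\le T+1$.

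Call $t$ *bad* if $(2s_i^t-1)\langle a^t,x_i^t\rangle\le0$ for some $i$. If $t$ is not bad, then $\varphi_t=M_t$ near $a^t$, so $a^t$ is a local minimizer of $\varphi_t$.

Let $Z$ be a standard normal variable, $z\in\mathbb R$, $\omega\ge0$ and $s\in\{0,1\}$. Then

$$
\mathbb E(z+\omega Z)_+-sz=\mathbb E\big(\omega Z-(2s-1)z\big)_+.
$$

This quantity is non-negative, and it is at least $\omega/3$ when $(2s-1)z\le0$. Since $W_{t+1}\le\varphi_{t+1}(a^t)$, conditioning on the history $\mathbb F_t$ gives

$$
\mathbb E[W_{t+1}\mid\mathbb F_t]\le W_t-\frac{c\varsigma}3\|a^t\|\,\mathbf 1_{\{t\text{ is bad}\}}.
$$

Summing over $t=1,\dots,T$, we obtain

$$
\mathbb P\big(t^*\text{ is bad and }\|a^{t^*}\|\ge\zeta\big)\le\frac{6K}{c\zeta\vartheta\sqrt T}.
$$

For the value, let $s_i^0$ be the indicator of $\langle\bar a,x_i^0\rangle>0$, and put $W_0=\varphi_0(\bar a)$. For every $t\ge0$,

$$
W_{t+1}\le\varphi_{t+1}(a^t)\le W_t-\varsigma\sum_ic_is_i^t\langle a^t,\xi_i^{t+1}\rangle.
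$$

So $\varphi_t(a^t)-\varphi_0(\bar a)$ is bounded above by a martingale whose second moment is at most $\vartheta^2m\Lambda^2K$ for $t\le T$. Also $\mathbb E|\varphi_t(\bar a)-\varphi_0(\bar a)|\le\vartheta\Lambda^2m\sqrt d$. By Markov's inequality, the total failure probability is at most

$$
\frac{md\vartheta}\rho+\frac{\vartheta(\Lambda\sqrt{mK}+\Lambda^2m\sqrt d)}\zeta+\frac{6K}{c\zeta\vartheta\sqrt T}.
$$

Choose first $\vartheta$ and then $T$ so that each term is at most $\zeta/3$. Both $1/\vartheta$ and $T$ are polynomially bounded. ∎

### 4.2 Convergence Analysis

The origin is always critical for (4.1), so the comparison with the starting value is an essential part of the next statement.

**Theorem 4.1.** *Fix $w^0$ and $\varepsilon,\gamma,\sigma\in(0,1]$. There is a randomized proximal linear method for (4.1) that, with probability at least $1-\gamma$, returns an $\varepsilon$-critical point $w$ of $g(\cdot\,;X)$ with $g(w;X)\le g(w^0;X)+\varepsilon$. It solves a number of convex quadratic programs, each with $O(m+d)$ variables and constraints, that is polynomial in*

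$$
m,\ n,\ d,\ G,\ \alpha,\ 1/\alpha,\ \|w^0\|,\ 1/\sigma,\ 1/\varepsilon,\ 1/\gamma.
$$

*Proof.* *The model.* Write $g(w;X)=\Phi(w,S(w;X))$, where $S_{ij}=\langle a_j,x_i\rangle_+$ and $\Phi$ is smooth. Given reference data $X^0$ and a point $\bar w$, define

$$
M(w;X)=\langle\nabla_w\Phi,w\rangle+\sum_{i,j}c_{ij}\langle a_j,x_i\rangle_+,\qquad c_{ij}=\frac{\partial\Phi}{\partial S_{ij}}=\frac1m\langle\nabla\psi_i,\bar v_j\rangle.
$$

All derivatives are evaluated at $(\bar w,S(\bar w;X^0))$.

Put $R=2+2\sqrt{md/\gamma}$. Suppose that all $\|x_i^0\|\le R-1$ and that $g(\bar w;X^0)\le g(w^0;X^0)$. Weight decay then bounds $\|\bar w\|$ polynomially. On a ball of polynomial radius, $\nabla\Phi$ has polynomially bounded norm and Lipschitz constant. We can therefore fix in advance a polynomially bounded

$$
H\ge\max\{1,\alpha,1/\alpha,GR,g(w^0;X^0)\}
$$

such that the following hold for $\|X-X^0\|\le1$ and $\|w-\bar w\|\le2$:

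* $g$ is $H$-Lipschitz there in each of $w$ and $X$, and $M(\cdot\,;X)$ is globally $H$-Lipschitz;
* the local Lipschitz constant of $(g-M)(\cdot\,;X)$ at $w$ is at most $H(\|w-\bar w\|+\|X-X^0\|)$.

Put $r=\varepsilon/(40nH^3)$. Obtain $\widetilde M$ from $M$ by lowering each negative $c_{ij}$ by $r/(mnR)$. Then $\widetilde M-M$ is $r$-Lipschitz in $w$.

*The method.* Let

$$
T=\left\lceil\frac4{\gamma r^2}\right\rceil,\qquad \rho=\frac{\min\{r^2/2,\gamma\sigma/4\}}{\sqrt{md}}.
$$

Draw $\Xi^1,\dots,\Xi^T$ independently and uniformly from $[-\rho,\rho]^{md}$, and draw $t^*$ uniformly from $\{1,\dots,T\}$. Put $X^0=X-\Xi^{t^*}$ and $\bar w=w^0$. Trial $t$ treats the separable problem

$$
\min_w\ \widetilde M(w;X^0+\Xi^t)+6H\|w-\bar w\|^2. \tag{4.3}
$$

The block $v$ is minimized explicitly. Each block $a_j$ is computed by Lemma 4.1 with $\zeta=\min\{r^2,\gamma/4\}/n$, where $h_0$ collects the linear term and the terms with $c_{ij}\ge0$. Each convex minimization is then a quadratic program of the stated size. The result $w$ replaces $\bar w$ if

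$$
g(w;X^0)\le g(\bar w;X^0)-Hr^2.
$$

The output is the result of trial $t^*$, whose data are exactly $X$.

*The probabilities.* At a cost of $\gamma/4$, we may assume that $X^0$ has the Gaussian law of the data and is independent of all the draws. By Markov's inequality, the bound on the $\|x_i^0\|$ fails with probability at most $\gamma/4$. When it holds, at most $1/r^2$ trials are accepted. Since $t^*$ is independent of the run, trial $t^*$ is accepted with probability at most $\gamma/4$.

In each trial, the coefficients $c_{ij}$ are determined before $\Xi^t$ is used. For a given $j$, condition on the past and on the inputs with $c_{ij}\ge0$. The remaining inputs are independent and uniform on cubes, so Lemma 4.1 applies. Its conclusion holds for all neurons in trial $t^*$, except with probability $\gamma/4$.

*Criticality.* Suppose that none of these failures occurs, and let $D=\|w-\bar w\|$ in trial $t^*$. The objective of (4.3) at $w$ exceeds its value at $\bar w$ by at most $r^2$. Hence $6HD^2\le r^2+2HD$, which gives $D\le1$. Integrating the model error along the segment from $\bar w$ to $w$ gives

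$$
g(w;X)-g(\bar w;X)\le r^2-6HD^2+\tfrac12HD^2+2HrD.
$$

If $D\ge r$, the right-hand side is at most $-\frac52Hr^2$. Replacing $X$ by $X^0$ changes the left-hand side by at most $Hr^2$, so the trial would have been accepted. Thus $D<r$. In particular,

$$
g(w;X)\le g(w^0;X)+Hr+Hr^2\le g(w^0;X)+\varepsilon.
$$

The slope of $\widetilde M$ is at most $12Hr$ in the block $v$, and also in each block $a_j$ that locally minimizes its part of (4.3). In every other block $\|a_j\|<r$, so $\|\bar a_j\|\le2r$. For such a neuron, the bound

$$
\|\nabla_{v_j}\Phi\|=\Big\|\alpha\bar v_j+\frac1m\sum_i\langle\bar a_j,x_i^0\rangle_+\nabla\psi_i\Big\|\le12Hr
$$

implies $\|\bar v_j\|\le14H^2r$. The function $\widetilde M$ is therefore Lipschitz in this block with constant

$$
\alpha\|\bar a_j\|+GR\|\bar v_j\|+r\le17H^3r.
$$

Adding the blocks and the model error, the slope of $g(\cdot\,;X)$ at $w$ is at most $17(n+1)H^3r+3Hr\le\varepsilon$. ∎

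Both theorems are complexity results. Their exponents are large, and we make no claim about practical performance. We have not determined whether the exponent $O(\log N)$ in Theorem 3.1 can be replaced by a constant, or whether perturbing only the inputs suffices for deep networks.
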